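# The optimal worst-case speed of shift-and-invert iterations for large Hermitian eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The optimal quotient iteration converges cubically for Hermitian problems. We determine how much faster a deterministic method can be if it accesses the matrix only through products and exact shifted solves, the dimension being large compared with the number of these operations. The matrix is Hermitian with exactly one positive eigenvalue, and the starting vector makes an angle $\theta\le\pi/4$ with its image. After $k$ solves, the least possible worst-case relative error in this eigenvalue is $8(\theta/4+O(\theta^3))^{2\cdot3^k}$, uniformly in $k$ and in the number of products. A round of $s$ solves with preassigned shifts has optimal order $2s+1$. Lower bounds of the same order hold for matrices of bounded norm if the number of products per round is bounded. The optimal speed is attained by an iteration whose first shift is the optimal quotient.

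**Keywords** Optimal quotient · Rayleigh quotient · Cubic convergence · Lower bound · Rational Krylov subspace · Canonical moments

**Mathematics Subject Classification** 65F15, 65Y20, 44A60

## 1 Introduction

Consider a large eigenvalue problem

$$Mx=\lambda Nx \tag{1.1}$$

with $M,N\in\mathbb C^{n\times n}$, where $N$ is invertible and $N^*M$ is Hermitian. Given an approximate eigenvector $q$, Huhtanen and Kotila [6] estimate an eigenvalue by the optimal quotient

$$\frac{q^*N^*Mq}{|q^*N^*Mq|}\,\frac{\|Mq\|}{\|Nq\|}. \tag{1.2}$$

Their iteration spends one linear solve per step and converges cubically [6, Theorem 3.1]. They argue that it is more accurate than the Rayleigh quotient iteration. They accelerate it by reusing shifts and storing iterates, and a further variant is proposed in [7] as apparently the fastest quotient iteration. Our purpose is to find the limit of all such improvements, in both the order and the constant.

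We assume that (1.1) has exactly one positive eigenvalue $\lambda$, counted with multiplicity. This amounts to knowing an interval that isolates the eigenvalue sought. Indeed, if a simple eigenvalue is the only one in $(\mu_1,\mu_2]$, then the pair $M-\mu_1N$, $\mu_2N-M$ satisfies the assumption. The quality of $q$ is expressed by the linear dependency measure of [6],

$$\cos\theta=\frac{q^*N^*Mq}{\|Mq\|\,\|Nq\|}.$$

For $0<\theta<\pi/2$, put

$$w_0=-2\log\cos\theta,\qquad \rho_\pm=\tfrac14\sqrt{w_0}\,e^{\pm3w_0/2}=\tfrac\theta4+O(\theta^3). \tag{1.3}$$

Let a deterministic method work in $k$ rounds, choosing $s_i$ shifts at the start of round $i$ and performing one solve with each. Set

$$D=(2s_1+1)\cdots(2s_k+1), \tag{1.4}$$

so that $D=3^k$ for the usual iterations. The method may use complex shifts, arbitrary right-hand sides, unlimited memory and any prescribed number of matrix–vector products. Suppose $\theta\le\pi/4$ and $n\ge3T+5$, where $T$ counts the products and solves. We show that the smallest attainable worst-case value $E$ of the relative error $|\log(\tilde\lambda/\lambda)|$ satisfies

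$$8\rho_-^{2D}\le E\le8\rho_+^{2D}. \tag{1.5}$$

The corresponding sine of the error angle in the eigenvector lies between $\rho_-^D$ and $4\rho_+^D$; see Theorems 3.1 and 4.1. The lower bounds hold already for $N=I$.

The upper bounds come from extending (1.2) to subspaces. With a single solve and $\theta\to0$, the optimal quotient is the best shift in this worst-case sense, and the Rayleigh quotient loses the factor $27/4$; see Corollary 4.1. The matrices behind (1.5) can have very large norms, so we also prove a lower bound for matrices of norm about one; see Theorem 4.2.

Convergence estimates for particular shifted iterations are classical; see [13, Chapter 4] and [9, §1.7]. So is Lehmann's best enclosure obtainable from a given subspace [11], [1]. The lower bounds we know of for arbitrary eigenvalue algorithms concern products alone [10], [3], [15].

The closest result on the order is due to Brent, Winograd and Wolfe [2]: root finding with values of a function and its first derivative has order at most three, even with memory. (For methods without memory, see [4].) A solve with a real shift $\sigma$ gives the value and derivative of $q^*(M-\sigma I)^{-1}q$, so their theorem suggests the exponent $3^k$. It does not imply (1.5). Here the function must come from a Hermitian matrix, the method sees whole vectors and may use products, and the constant is to be sharp. Our tools are the canonical moments of Skibinsky [16] and the familiar device of fixing a unitary similarity only as the queries arrive [3], [12].

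Section 2 measures the effect of products and solves on an eigenvalue enclosure. The resulting iteration is given in Section 3, and the matching lower bounds are proved in Section 4.

## 2 Optimal quotients and eigenvalue enclosures

Replacing $M$ by the Hermitian matrix $MN^{-1}$ and $q$ by $Nq/\|Nq\|$, we may assume $N=I$ and $\|q\|=1$. For general $N$, angles are thus measured after applying $N$.

A Hermitian operator $B$ on a finite dimensional space containing $q$ is called *admissible* if $q^*Bq>0$ and $B$ has exactly one positive eigenvalue $\lambda$, counted with multiplicity. We denote a corresponding unit eigenvector by $v$. Necessarily $v^*q\ne0$.

### 2.1 The enclosure given by a subspace

**Definition 2.1** Let $B$ be admissible and let $\mathcal K$ be a subspace containing $q$. Set

$$a=\max_{u\in\mathcal K,\ u\ne0}\frac{u^*Bu}{\|u\|^2},\qquad \frac1b=\max_{u\in\mathcal K,\ Bu\neq0}\frac{u^*Bu}{\|Bu\|^2}. \tag{2.1}$$

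We call $[a,b]$ the *enclosure*, $w=\log(b/a)$ the *width* and $\sqrt{ab}$ the *optimal quotient* of $\mathcal K$.

Thus $a$ is a Ritz value and $b$ a harmonic Ritz value. Since $B\le\lambda I$ and $\lambda B\le B^2$, we have $0<a\le\lambda\le b$. Enlarging $\mathcal K$ can only shrink the enclosure. For $\mathcal K=\operatorname{span}\{q\}$ the width is $w_0$, and $\sqrt{ab}=\|Bq\|$ is the quotient (1.2). A vector $u$ attaining $a$ satisfies $a\le\lambda\cos^2\angle(u,v)$, whence

$$\sin^2\angle(u,v)\le1-e^{-w}\le w. \tag{2.2}$$

In the rest of this section,

$$\mathcal K=\mathcal K_j(B,x)=\{p(B)x:\deg p\le j\}$$

is a Krylov subspace containing $q$, and $\mathcal K^+=\mathcal K_{j+1}(B,x)$. As $x$ need not equal $q$, this includes rational Krylov subspaces [14]. If $w>0$, then $v\notin\mathcal K$. Because $v^*q\neq0$, the subspace $\mathcal K$ is then not invariant, and so $\dim\mathcal K^+=j+2$.

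**Definition 2.2** A *completion* of $(B,\mathcal K)$ is an admissible operator which acts on a space containing $\mathcal K^+$ isometrically and agrees with $B$ on $\mathcal K$.

Passing to a completion changes neither the enclosure of $\mathcal K$ nor the vectors $p(B)x$ with $\deg p\le j+1$. Part (i) below is a case of Lehmann's optimality, proved by bordering as in [13, Chapter 10]. Part (ii) says that a product may reveal almost nothing.

**Proposition 2.1** *Suppose $w>0$.*

*(i) Every point of $(a,b)$ is the positive eigenvalue of some completion.*

*(ii) There are completions for which the endpoints of the enclosure of $\mathcal K^+$ are arbitrarily close to $a$ and $b$.*

*Proof* Write $\mathcal K^+=\mathcal K\oplus\mathbb Ce$ with a unit vector $e$. In the Lanczos basis, the compression of $B$ to $\mathcal K^+$ is an irreducible tridiagonal matrix

$$B_\tau=\begin{bmatrix}H&r\\ r^*&\tau\end{bmatrix}$$

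with exactly one positive eigenvalue. By strict interlacing, all eigenvalues of $H$ other than $a$ are negative. Now let $\tau$ vary. Taking a Schur complement shows that $B_\tau$ is a completion whenever $\tau\le\tau_*=r^*H^{-1}r$. Its positive eigenvalue is continuous in $\tau$ and tends to $a$ as $\tau\to-\infty$.

The range of $B_{\tau_*}$ is $B\mathcal K$. Hence the unit eigenvector $v_*$ belonging to its positive eigenvalue $\lambda_*$ equals $Bu$ for some $u\in\mathcal K$. Then $u^*Bu/\|Bu\|^2=1/\lambda_*$, which forces $\lambda_*=b$. This proves (i).

For (ii), adjoin a unit vector $e'\perp\mathcal K^+$. With $\Delta,\eta>0$, set

$$C=(B_{\tau_*}\oplus0)-\Delta^{-1}ff^*,\qquad f=\Delta e-\eta e'.$$

Since $f\perp\mathcal K$ and $C\le B_{\tau_*}\oplus0$, this is a completion. Its compression to $\mathcal K^+$ is $B_{\tau_*-\Delta}$, so the new left endpoint is close to $a$ for large $\Delta$. Fix such a $\Delta$. The vector $v_*+\eta^{-1}\Delta(e^*v_*)e'$ is orthogonal to $f$, and its Rayleigh quotient for $C$ tends to $b$ as $\eta\to\infty$. The new right endpoint lies between this quotient and $b$. ∎

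### 2.2 The width in terms of moments

Let $\omega$ be a finite positive measure on $[0,1]$ with moments $c_i=\int y^i\,d\omega$. Among the positive measures on $[0,1]$ sharing $c_0,\dots,c_{i-1}$, the $i$th moment fills an interval $[c_i-g_i^-,\,c_i+g_i^+]$. Denote its length by $G_i=g_i^-+g_i^+$. We use the following classical facts; see [8], [16] and [5, Chapters 1–2].

**Lemma 2.1** *Let $h_j(\phi)$ be the minimum of $\int\phi|P|^2d\omega$ over monic polynomials $P$ of degree $j$. Then*

$$g_{2j+1}^-=h_j(y),\qquad g_{2j+1}^+=h_j(1-y),\qquad g^-_{2j+2}=h_{j+1}(1).$$

*The vector $(c_0,\dots,c_i)$ is interior to the cone of moment vectors if and only if $g_i^-g_i^+>0$. Moreover, with $0/0=0$,*

$$G_{i+1}=\frac{g_i^-g_i^+}{g_i^-+g_i^+}\le\frac{G_i}4, \tag{2.3}$$

*and equality holds when $g_i^-=g_i^+$.*

To attach such a measure to $(B,\mathcal K)$, scale $x$ so that $|v^*x|=1$. The spectral measure of $x$ then consists of a unit mass at $\lambda$ and a measure $\nu$ on $(-\infty,0]$. Substitute

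$$y=\frac{\lambda}{\lambda-t},$$

which maps $(-\infty,0]$ onto $(0,1]$, and let $\omega$ be the image of $y^{-2j-2}\nu$. Put $\alpha=g_{2j+1}^-$ and $\beta=g_{2j+1}^+$.

**Proposition 2.2** *We have*

$$e^{-w/2}\log\frac\lambda a\le\alpha\le e^{w}\log\frac\lambda a,\qquad e^{-w/2}\log\frac b\lambda\le\beta\le e^{w}\log\frac b\lambda. \tag{2.4}$$

*In particular, $e^{-w/2}w\le\alpha+\beta\le e^ww$.*

*Proof* A polynomial of degree at most $j$ can be written as $p(t)=y^{-j}P(y)$ with $\deg P\le j$. The coefficient of $y^j$ in $P$ is $p(\lambda)$. If it vanishes, then $u=p(B)x$ has $u^*Bu\le0$ and plays no role in (2.1). We may therefore take $P$ monic of degree $j$. Then

$$\|u\|^2=1+\int y^2|P|^2d\omega,\qquad \tan^2\angle(u,v)=\int y^2|P|^2d\omega, \tag{2.5}$$

$$\frac{u^*Bu}{\lambda}=1-\int y(1-y)|P|^2d\omega,\qquad \frac{\|Bu\|^2}{\lambda^2}=1+\int(1-y)^2|P|^2d\omega.$$

Consequently

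$$1-\frac a\lambda=\min_P\frac{\int y|P|^2d\omega}{1+\int y^2|P|^2d\omega},\qquad 1-\frac\lambda b=\min_P\frac{\int(1-y)|P|^2d\omega}{1+\int(1-y)^2|P|^2d\omega}.$$

As $0\le y^2\le y$, the first minimum lies between $\alpha/(1+\alpha)$ and $\alpha$. Thus $1-a/\lambda\le\alpha\le\lambda/a-1$. Likewise $1-\lambda/b\le\beta\le b/\lambda-1$. It remains to apply

$$\ell e^{-w/2}\le1-e^{-\ell}\le e^\ell-1\le\ell e^{w}\qquad(0\le\ell\le w). \tag{2.6}$$

∎

The higher moments can be placed at the midpoints of their ranges without changing the action of $B$ on $\mathcal K$.

**Proposition 2.3** *Suppose $0<w\le1$. Let $\Sigma\subset\mathbb C$ be finite, $\lambda\in(a,b)\setminus\Sigma$ and $L\ge2j+2$. There is a completion of dimension at most $L+2$, with positive eigenvalue $\lambda$ and no eigenvalue in $\Sigma$, whose measure satisfies $g_i^-=g_i^+$ for $2j+2\le i\le L$.*

*Proof* By Proposition 2.1(i), we may assume that $B$ has the eigenvalue $\lambda$. By (2.4), $\alpha,\beta>0$, so $(c_0,\dots,c_{2j+1})$ is an interior moment vector. Extend it by choosing $c'_{2j+2},\dots,c'_L$ successively as the midpoints of their ranges. The extended vector is again interior.

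Let $Y$ be $(0,1)$ with the finitely many points corresponding to $\Sigma$ removed. The convex cone generated by $(1,y,\dots,y^L)$, $y\in Y$, is dense in the moment cone and therefore contains its interior. By Carathéodory's theorem, the extended vector is represented by a measure $\omega'$ with at most $L+1$ atoms, all in $Y$.

Put $\kappa=1+c_{2j+2}-c'_{2j+2}$. Then $\kappa>0$, since

$$|\kappa-1|\le G_{2j+2}\le(\alpha+\beta)/4\le we^w/4<1.$$

Let $\mu$ consist of the mass $\kappa$ at $\lambda$ together with $y^{2j+2}\omega'$ transported back to the variable $t$. For a polynomial $F(t)=\sum_{i=0}^{2j+2}f_i(1-t/\lambda)^i$ we obtain

$$\int F\,d\mu=f_0(\kappa+c'_{2j+2})+\sum_{i\ge1}f_ic_{2j+2-i}=x^*F(B)x.$$

Hence $p(B)x\mapsto p$ embeds $\mathcal K^+$ isometrically in $L^2(\mu)$, and multiplication by $t$ is a completion. Its measure is $\omega'/\kappa$, which has the required midpoint property. ∎

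### 2.3 The effect of a round of solves

Suppose $w>0$ and let $\sigma_1,\dots,\sigma_s\in\mathbb C$, with repetitions allowed. If none of them is an eigenvalue of $B$, define

$$\mathcal K'=\mathcal K_{j+s}\Big(B,\ \prod_{i=1}^s(B-\sigma_iI)^{-1}x\Big)\supset\mathcal K,$$

and denote its width by $w'$. Write the point of $[a,b]$ nearest to $\sigma_i$ as $\sqrt{ab}\,e^{\gamma_iw/2}$ with $\gamma_i\in[-1,1]$. Set

$$\Phi=\Phi(\gamma_1,\dots,\gamma_s)=\max_{-1\le\xi\le1}\,(1-\xi^2)\prod_{i=1}^s(\xi-\gamma_i)^2 .$$

**Theorem 2.1** *(i) If all the shifts lie in $[a,b]\setminus\{\lambda\}$, then*

$$w'\le8\Phi\cdot\big(we^{2w}/8\big)^{2s+1}.$$

*(ii) Suppose $w\le1$. For arbitrary complex shifts and any finite set $\Sigma$ containing them, some completion with no eigenvalue in $\Sigma$ satisfies*

$$w'\ge8\Phi\cdot\big(we^{-2w}/8\big)^{2s+1}.$$

*Proof* Put $\delta_i=1-\sigma_i/\lambda$, so that $y(t-\sigma_i)=-\lambda(1-\delta_iy)$. The scaled generator of $\mathcal K'$ is $\prod_i(\lambda-\sigma_i)(B-\sigma_iI)^{-1}x$. Hence the measure attached to $\mathcal K'$ is $W\omega$, where

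$$W(y)=\prod_{i=1}^s\Big|\frac{\delta_i}{1-\delta_iy}\Big|^2 .$$

By the minimum characterization in Lemma 2.1, the quantities $\alpha',\beta'$ belonging to $\mathcal K'$ satisfy

$$G_{2j+2s+1}\inf_{[0,1]}W\le\alpha'+\beta'\le G_{2j+2s+1}\sup_{[0,1]}W, \tag{2.7}$$

where $G$ refers to $\omega$. By (2.3),

$$G_{2j+2s+1}\le4^{1-2s}\frac{\alpha\beta}{\alpha+\beta}, \tag{2.8}$$

with equality if $g_i^-=g_i^+$ for $2j+2\le i\le2j+2s$.

Write $\lambda=\sqrt{ab}\,e^{\xi w/2}$ and $\ell_i=|\xi-\gamma_i|w/2\le w$. The function $\alpha\beta/(\alpha+\beta)$ is homogeneous and increasing in both variables. By (2.4), it lies between $e^{-w/2}$ and $e^w$ times $(1-\xi^2)w/4$. The main term in both estimates will therefore be

$$X=4^{1-2s}\,\frac{(1-\xi^2)w}{4}\prod_i\ell_i^2=8\Big(\frac w8\Big)^{2s+1}(1-\xi^2)\prod_i(\xi-\gamma_i)^2.$$

(i) For $y\in[0,1]$,

$$\Big|\frac{\delta_i}{1-\delta_iy}\Big|\le\frac{|\lambda-\sigma_i|}{\min\{\lambda,\sigma_i\}}=e^{\ell_i}-1\le\ell_ie^w.$$

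Thus $\alpha'+\beta'\le e^{(2s+1)w}X$. Proposition 2.2 and $w'\le w$ give $w'\le e^{w/2}(\alpha'+\beta')$, and (i) follows.

(ii) Choose $\xi\in(-1,1)$ so that $\lambda\notin\Sigma$ and $(1-\xi^2)\prod_i(\xi-\gamma_i)^2\ge e^{-w}\Phi$. Take the completion of Proposition 2.3 with $L=2j+2s$, so that (2.8) is an equality. Moving $\sigma_i$ to the nearest point of $[a,b]$ does not increase its distance from $\lambda$. Hence $|\delta_i|\ge\ell_ie^{-w/2}$ by (2.6), and

$$\Big|\frac{\delta_i}{1-\delta_iy}\Big|\ge\frac{|\delta_i|}{1+|\delta_i|}\ge\frac{\ell_ie^{-w/2}}{1+\ell_i}\ge\ell_ie^{-3w/2}.$$

Thus $\alpha'+\beta'\ge e^{-(3s+1/2)w}X$, while $w'\ge e^{-w}(\alpha'+\beta')$. Including the choice of $\xi$, the total loss is the factor $e^{-(3s+5/2)w}$. Since $3s+5/2\le2(2s+1)$, this proves (ii). ∎

Minimizing $\Phi$ is Chebyshev's problem. With $\xi=\cos\varphi$, the function $\sin\varphi\prod_i(\cos\varphi-\gamma_i)$ is a sine polynomial with leading term $2^{-s}\sin(s+1)\varphi$. Its maximum modulus is at least $2^{-s}$, with equality when the lower terms vanish. Therefore

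$$\Phi\ge4^{-s},\quad\text{with equality for }\gamma_i=\cos\frac{i\pi}{s+1}. \tag{2.9}$$

For $\Phi=4^{-s}$, the two bounds of Theorem 2.1 become

$$16\,\big(we^{\pm2w}/16\big)^{2s+1}. \tag{2.10}$$

## 3 An iteration with optimal shifts

The shifts in (2.9) lead to the following method, stated for the original pair $M,N$. For $s_i=1$, the shift is the optimal quotient of the current subspace. The first step then generates the same subspace as the first step of [6, Algorithm 4].

> **Algorithm 1** Optimal quotient iteration with enclosures for (1.1)
>
> 1. Read $M$, $N$, a vector $q$ with $q^*N^*Mq>0$, and $s_1,\dots,s_k$. Set $Q=[q]$.
> 2. Over the column space of $Q$, compute $a=\max\dfrac{u^*N^*Mu}{\|Nu\|^2}$ and $\dfrac1b=\max\dfrac{u^*N^*Mu}{\|Mu\|^2}$.
> 3. For $i=1,\dots,k$, as long as $a<b$:
>    - set $\sigma_r=\sqrt{ab}\,(b/a)^{\frac12\cos\frac{r\pi}{s_i+1}}$ for $r=1,\dots,s_i$;
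>    - solve $(M-\sigma_rN)q_r=Nq$ and append the solutions to $Q$;
>    - update $a$ and $b$ as in step 2.
> 4. Return $\tilde\lambda=\sqrt{ab}$ and a vector $\tilde v$ attaining $a$.

Exact arithmetic is assumed, and we again take $N=I$. By convention, a singular solve returns the minimum norm least squares solution and its residual. If a shift happens to equal $\lambda$, this residual is a nonzero multiple of $v$, and the algorithm stops with the exact eigenpair. Since $Mq_r=q+\sigma_rq_r$, only one product is needed.

**Theorem 3.1** *Let $M$ be admissible and $0<\theta<\pi/2$. With the notation (1.3) and (1.4), Algorithm 1 yields*

$$|\log(\tilde\lambda/\lambda)|\le8\rho_+^{2D},\qquad\sin\angle(\tilde v,v)\le4\rho_+^D .$$

*If every $s_i=1$, the width is moreover at least halved in each step. The iteration then converges from every $q$ with $q^*Mq>0$.*

*Proof* Assume inductively that the current subspace is

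$$\mathcal K=\mathcal K_j(M,\Pi(M)^{-1}q),$$

where $\Pi$ is the monic polynomial whose zeros are the $j$ shifts used so far. No such shift $\sigma$ lies in $(a,b)$. Otherwise Proposition 2.1(i) would give a completion $B$ with positive eigenvalue $\sigma$. Its eigenvector would be orthogonal to $q\in(B-\sigma I)\mathcal K$, contradicting admissibility.

The new shifts are distinct and lie in $(a,b)$, so they differ from the old ones. By partial fractions, the next subspace is $\mathcal K'$, which completes the induction. The exclusion of used shifts also proves the halving statement.

Let $w_i$ be the width after round $i$, and put $D_i=\prod_{r\le i}(2s_r+1)$ with $D_0=1$. We may assume that all widths are positive. Theorem 2.1(i), (2.10) and $w_{i-1}\le w_0$ give

$$\frac{\log(w_i/16)}{D_i}\le\frac{\log(w_{i-1}/16)}{D_{i-1}}+\frac{2w_0}{D_{i-1}}. \tag{3.1}$$

As $\sum_i1/D_i\le3/2$, summation yields $w_k\le16\rho_+^{2D}$. Now use $|\log(\tilde\lambda/\lambda)|\le w_k/2$ and (2.2). ∎

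**Example 3.1** The matrix in [6, Example 3.2] is $3I+\mathbf 1\mathbf 1^T-\operatorname{diag}(2,1,0)$, where $\mathbf 1=(1,1,1)^T$, and $q=\mathbf 1/\sqrt3$. Subtracting $3I$ makes it admissible, with initial enclosure $[2,7/3]$. One solve with the shift $\sqrt{14/3}$ places the largest eigenvalue of the original matrix between $5.214317$ and $5.214321$. The estimates reported in [6] after one solve are $5.21413\ldots$ for the optimal quotient iteration and $5.2131\ldots$ for the Rayleigh quotient iteration.

## 4 Lower bounds for arbitrary methods

### 4.1 The sharp bound

**Definition 4.1** A *method of type* $(m;s_1,\dots,s_k)$ is a deterministic procedure which receives $q$, $\theta$ and $\|Mq\|$, and otherwise accesses $M$ only through products $z\mapsto Mz$ and solves $z\mapsto(M-\sigma I)^{-1}z$.

At the start of round $i$ it names $s_i\ge1$ complex shifts, with repetitions allowed, and then performs one solve with each. It performs at most $m$ products, at any time. The shifts of a round, and each vector $z$, may depend arbitrarily on all earlier answers. The method returns $\tilde\lambda>0$ and $\tilde v\ne0$.

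A round models parallel solves as well as repeated use of one factorization. For instance, Algorithms 2 and 3 of [6] need two solves per shift, so their worst-case order per factorization will be at most five. Algorithm 1 above has type $(1;s_1,\dots,s_k)$.

**Theorem 4.1** *Let $0<\theta\le\pi/4$, $T=m+s_1+\dots+s_k$ and $n\ge3T+5$. Fix a unit vector $q\in\mathbb C^n$. Every method of type $(m;s_1,\dots,s_k)$ satisfies*

$$\sup_M|\log(\tilde\lambda/\lambda)|\ge8\rho_-^{2D},\qquad\sup_M\,\sin\angle(\tilde v,v)\ge\rho_-^D,$$

*where $M$ ranges over the admissible $n$-by-$n$ matrices with $\|Mq\|=1$ and $q^*Mq=\cos\theta$.*

*Proof* We answer the requests of the method using a model operator $B$, and fix $M$ only at the end.

*The model.* Start with

$$B=\begin{bmatrix}\cos\theta&\sin\theta\\ \sin\theta&0\end{bmatrix},$$

identifying $q$ with the first basis vector. The width of $\operatorname{span}\{q\}$ is $w_0\le\log2$. Apply Proposition 2.1(ii) $m$ times. This gives a model for which the enclosure of $\mathcal K=\mathcal K_m(B,q)$ is as close to $[\cos\theta,1/\cos\theta]$ as we wish.

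Whenever the method names the shifts of a round, replace $B$ by the completion of Theorem 2.1(ii), with $\Sigma$ consisting of all shifts named so far. Then replace $\mathcal K$ by $\mathcal K'$. If $\Pi$ is the monic polynomial having these shifts as its zeros, we always have

$$\mathcal K=\mathcal S(m,\Pi),\quad\text{where}\quad\mathcal S(m',\Pi')=\{p(B)\Pi'(B)^{-1}q:\deg p\le m'+\deg\Pi'\}.$$

Suppose $m'\le m$ and $\Pi'$ divides $\Pi$. With $x=\Pi(B)^{-1}q$, an element of $\mathcal S(m',\Pi')$ equals $(p\Pi/\Pi')(B)x$. It thus lies in $\mathcal K$, and its representation remains valid for all later completions.

*The answers.* We maintain a subspace $\mathcal R\subset\mathcal K$, an isometry $J:\mathcal R\to\mathbb C^n$ and a subspace $\mathcal D\subset\mathbb C^n$ orthogonal to $J\mathcal R$. Initially $\mathcal R=\operatorname{span}\{q\}$, $Jq=q$ and $\mathcal D=\{0\}$.

When a vector $z$ is submitted, write $z=Ju+z_0$ with $u\in\mathcal R$ and $z_0\perp J\mathcal R$, and add $z_0$ to $\mathcal D$. Let $u'$ be $Bu$ or $(B-\sigma I)^{-1}u$, according to the request. Add $u'$ to $\mathcal R$ and extend $J$ isometrically, keeping its range orthogonal to $\mathcal D$. The answer is $Ju'$ plus the result of the same request for the matrix $-I$ and the vector $z_0$. The reported residual is $z_0$ if $\sigma=-1$, and zero otherwise.

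By induction, $\mathcal R\subset\mathcal S(m',\Pi')$, where $m'$ counts the products performed and $\Pi'$ records the solves performed. So $\mathcal R$ does remain in $\mathcal K$. Finally, decompose the output as $\tilde v=Ju+z_0$ in the same way and add $z_0$ to $\mathcal D$. Both $\mathcal R$ and $\mathcal D$ have dimension at most $T+1$, so there is room for every extension.

*The matrix.* The final subspace $\mathcal K$ has degree $j=T$. Denote its enclosure by $[a,b]$ and its width by $w$. By Theorem 2.1(ii) and (2.9), inequality (3.1) holds in reverse, with $-2w_0$ in place of $2w_0$. Thus, for any prescribed $\varepsilon>0$, a sufficiently small loss in the initial $m$ steps gives

$$w\ge16(1-\varepsilon)\rho_-^{2D}. \tag{4.1}$$

Choose any $\lambda\in(a,b)\setminus\Sigma$, and take the completion $B$ of Proposition 2.3 with $L=2T+2$. Its dimension is at most $2T+4\le n-\dim\mathcal D$. Extend $J$ to an isometry from its whole space into $\mathcal D^\perp$, and set

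$$M=JBJ^*-(I-JJ^*).$$

This matrix is admissible, with the prescribed values of $\|Mq\|$ and $q^*Mq$. It equals $-I$ on $\mathcal D$, and no shift is an eigenvalue of $B$. Hence every answer given is correct for $M$, and the method run on $M$ returns $\tilde\lambda$ and $\tilde v$.

*The errors.* We may take $\lambda$ arbitrarily close to either $a$ or $b$. The supremum of the eigenvalue error is therefore at least $w/2$, and the first claim follows from (4.1).

For the second, take $\lambda$ close to $\sqrt{ab}$. Since $e^{-w/2}\ge2^{-1/2}$, (2.4) gives $\alpha,\beta>w/3$. If $u\in\mathcal K$ is not orthogonal to the eigenvector $v$ of $B$, then (2.5) and Lemma 2.1 yield

$$\tan^2\angle(u,v)=\int|yP|^2d\omega\ge g_{2j+2}^-=\frac12\,\frac{\alpha\beta}{\alpha+\beta}\ge\frac w{12}.$$

The component $z_0$ of $\tilde v$ can only increase the angle. Hence $\sin^2\angle(\tilde v,Jv)\ge w/13$, which also holds trivially if $u\perp v$. By (4.1), this exceeds $\rho_-^{2D}$ for small $\varepsilon$. ∎

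Theorems 3.1 and 4.1 prove (1.5). The same argument ranks the individual quotients. Consider

$$\sigma(\gamma)=\|Mq\|(\cos\theta)^{-\gamma},\qquad-1\le\gamma\le1.$$

The values $\gamma=-1,0,1$ give the Rayleigh, optimal and harmonic Rayleigh quotients, respectively.

**Corollary 4.1** *In the setting of Theorem 4.1, consider the methods of type $(m;1)$, $m\ge1$, that use the shift $\sigma(\gamma)$. Their least worst-case eigenvalue error is*

$$\frac{\Phi(\gamma)}{128}\,\theta^6\,\big(1+O(\theta^2)\big).$$

*The leading term is minimized only by the optimal quotient, for which it is $\theta^6/512$. For the Rayleigh and harmonic Rayleigh quotients it is $27/4$ times as large.*

*Proof* For the upper bound, apply Theorem 2.1(i) to $\operatorname{span}\{q\}$ and return the new optimal quotient. For the lower bound, retain $\Phi$ in the preceding proof. The initial $m$ steps change $a$ and $b$, and hence $\Phi$, arbitrarily little. Finally,

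$$\Phi(0)=\tfrac14,\qquad\Phi(\pm1)=\tfrac{27}{16},\qquad\Phi(\gamma)\ge\tfrac12\big(2^{-1/2}+|\gamma|\big)^2,$$

the last by taking $\xi=\pm2^{-1/2}$. ∎

### 4.2 Matrices of bounded norm

Proposition 2.1(ii) relies on large negative eigenvalues. When these are excluded, products do help. A bounded number of them per round nevertheless cannot raise the order.

**Theorem 4.2** *Let $0<\theta\le1/10$. Consider a method as in Definition 4.1 which is given only $q$ and the bound $\angle(q,v)\le\theta$. Suppose it uses at most $m$ products before the first round and at most $m$ in each round, a round lasting until the next one starts or the method stops. Let $T=(k+1)m+s_1+\dots+s_k$ and $n\ge5T+5$.*

*Then there is a Hermitian $M\in\mathbb C^{n\times n}$ with a simple eigenvalue in $[0.9,1.1]$ and all other eigenvalues in $(-1,0]$, whose leading eigenvector $v$ satisfies*

$$\angle(q,v)\le\theta\qquad\text{and}\qquad\sin\angle(\tilde v,v)\ge\big(32^{-m}\rho_-\big)^D.$$

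*Proof* We construct an admissible matrix $A$ as in Theorem 4.1 and set $M=A(2I-A)^{-1}$. The positive eigenvalue of $A$ lies in $[\cos\theta,1/\cos\theta]\subset[0.99,1.01]$, so $M$ has the stated spectrum. The two matrices have the same eigenvectors, and (2.2) applied to $\operatorname{span}\{q\}$ gives $\angle(q,v)\le\theta$.

Up to linear combinations of known vectors, each operation with $M$ is one operation with $A$:

- a product with $M$ is a solve with $A$ at the shift $2$;
- a solve with $M$ at $\sigma\ne-1$ is a solve with $A$ at $2\sigma/(1+\sigma)$;
- a solve with $M$ at $-1$ is a product with $A$.

In the last case we name an arbitrary unused shift, so that the round keeps its size. Begin the model by providing for $s_1+\dots+s_k$ products. In addition, adjoin the shift $2$ to $\Pi$ a total of $m$ times at the outset, and $m$ times immediately after the model has been updated for each round. All requests can then be answered as before.

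Each time the shift $2$ is adjoined, use Proposition 2.3 with $L=2j+2$, with $2\in\Sigma$ and with $\lambda$ close to $\sqrt{ab}$. As $w<0.011$, we have $\alpha,\beta\ge0.49w$. Moreover, $|\delta|/(1+|\delta|)=1-\lambda/2\ge0.49$. By (2.7), equality in (2.8) and Proposition 2.2,

$$w'\ge e^{-w}\,(0.49)^3\,w/8\ge w/100.$$

These steps lower $D^{-1}\log(w/16)$ by at most $m\log100\sum_{i=0}^k1/D_i\le m\log1000$. Hence (4.1) holds with $\rho_-$ replaced by $32^{-m}\rho_-$.

The final degree is $j\le2T$, so the dimension needed is at most $(2j+4)+(T+1)\le5T+5$. The eigenvector argument of Theorem 4.1 completes the proof. ∎

Take $k=s_1=1$ and $n\ge10m+10$. Theorem 4.2 shows that no deterministic step of this kind can replace the $O(\varepsilon^3)$ of [6, Theorem 3.1] by $o(\varepsilon^3)$ uniformly over these well-separated Hermitian problems.

## Conclusions

For large Hermitian problems with one positive eigenvalue, three is the optimal worst-case order per shifted solve, and $2s+1$ is the optimal order per round of $s$ solves. For a small initial angle $\theta$, the optimal base in the eigenvector error is $\theta/4+O(\theta^3)$. With one solve per round, both are attained by shifting with the geometric mean of a Ritz value and a harmonic Ritz value. For a single vector, this mean is the optimal quotient.

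The results concern deterministic methods in exact arithmetic which access the matrix only through products and solves. They do not cover randomized methods or methods that inspect the entries of the matrix or its factors.
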